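\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lp}[1]{\left\|#1\right\|_{L^p}}

\title{Least Favorable Exchangeable Tensors\\ and the Limits of Hoeffding-type Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

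\begin{abstract}
We determine how far Hoeffding-type inequalities for mode-exchangeable tensors can be improved, separately for each weight tensor. For any centered $K$-mode weight $W$ and any $\delta\le e^{-2}$, we give a deterministic formula for the largest $(1-\delta)$-quantile of $\ip{W}{X}$ over all mode-exchangeable $X$ with entries in $[-1,1]$. The formula is exact up to constants depending only on $K$. The lower bound comes from block models that are fitted to $W$ and have power-law block probabilities.

We draw three consequences. For $K\ge2$ and most centered sign tensors of large side $n$, the variance proxy of Cheng and Barber can be reduced by a factor of order $\log n$, and no more. For every centered weight, convex programming gives the optimal sub-Gaussian parameter up to a logarithm of the dimension. In contrast, under the exponential time hypothesis, no polynomial-time algorithm given $(W,\delta)$ approximates the optimal tail bound within an almost polynomial factor, even for matrices.
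\end{abstract}

\tableofcontents

\section{Introduction}

Hoeffding's inequality controls a weighted sum using only the weights and the range of the data. Cheng and Barber~\cite{CB} prove an inequality of this kind for the tensor inner product
\[
Z=\ip{W}{X}=\sum_{i_1=1}^{N_1}\cdots\sum_{i_K=1}^{N_K}W_{i_1\cdots i_K}X_{i_1\cdots i_K}.
\]
Here $W$ is fixed. The random tensor $X$ has entries in $[-1,1]$ and is \emph{mode-exchangeable}: permuting the indices of any one mode leaves its law unchanged. Let $\cE$ be the class of such $X$. We take $W$ to be \emph{centered}, meaning that its entries sum to zero. This is equivalent to subtracting from $X$ the average of its entries, as in~\cite{CB}. The best possible tail bound and the best possible sub-Gaussian parameter for $W$ are
\begin{align*}
q_\delta(W)&=\inf\{t:\ \Prob(\ip WX>t)\le\delta\ \text{ for all }X\in\cE\},\\
\sigma(W)&=\inf\{\sigma\ge0:\ \E e^{\lambda\ip WX}\le e^{\lambda^2\sigma^2/2}\ \text{ for all }\lambda\in\R,\ X\in\cE\}.
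\end{align*}
When $N_1=\cdots=N_K=n$, the bound of \cite[Thm.~1]{CB} reads
\begin{equation}\label{eq:CB}
\sigma^2(W)\le(1+\epsilon_n)\,n^{K-1}\|W\|_2^2,\qquad \epsilon_n=O(\log n/n).
\end{equation}
Cheng and Barber show that the factor $n^{K-1}$ is needed for weights that vary along a single mode. They also suggest that their bounds, which process the modes in a fixed order, might be improved to order-free ones.

This leads us to ask, \textit{for a given weight tensor, what is the best bound that exchangeability allows, and which data attain it?} We answer both parts up to constants depending on $K$.
\begin{enumerate}
\item \textbf{Least favorable data.} Each index of each mode receives an independent random label with a power-law distribution. An entry of $X$ is a function of its labels, chosen to fit $W$, multiplied by random signs.
\item \textbf{The optimal bound.} The quantile $q_\delta(W)$ is the largest inner product of $W$ with a \emph{pattern} that such data can be steered towards at a cost of $\log(1/\delta)$. Giving an index the label $a$ costs $\log a$.
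\end{enumerate}
Sec.~\ref{sec:main} states the lower bound and the matching upper bound. Sec.~\ref{sec:implications} treats typical weights and the cost of computing the optimal bounds. Proofs are in the appendices.

\subsection{Examples}

The first example shows that the optimal bounds depend on much more than the norm of $W$.

\begin{example}[Three weights on a cube]\label{ex:cube}
Let $K\ge2$, $N_1=\cdots=N_K=n$ and $p=\log(1/\delta)\ge2$. Table~\ref{tab:examples} lists three weights. For the diagonal tensor, \eqref{eq:CB} loses a factor of order $n^{K-1}$ under every ordering of the modes. For a rank-one sign tensor it is sharp. A random sign tensor has essentially the same entry sizes as the rank-one tensor, but its worst-case tail is different, and \eqref{eq:CB} loses a logarithm.
\end{example}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Weight, after centering & $q_\delta(W)$ & $\sigma^2(W)$ & Bound \eqref{eq:CB}\\
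\midrule
$\mathbf 1\{i_1=\cdots=i_K\}$ & $\sqrt{n\min\{p,n\}}$ & $n$ & $n^K$\\
$u^{\otimes K}$, $u\in\{\pm1\}^n$, $\sum_ju_j=0$ & $(n\min\{p,n\})^{K/2}$ & $n^{2K-1}$ & $n^{2K-1}$\\
Independent random signs & $\min\{\sqrt p\,n^{K/2}+(p/\log p)^K,\ n^K\}$ & $n^{2K-1}/\log n$ & $n^{2K-1}$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for fixed $K\ge2$. The last row holds with probability tending to one as $n\to\infty$.}\label{tab:examples}
\end{table}

The second example gives $q_\delta(W)$ a statistical meaning.

\begin{example}[Critical values for two-way tables]
Suppose we test whether a table $X\in[-1,1]^{N_1\times N_2}$ is row-column exchangeable, and reject when a prescribed contrast $\ip WX$ is large. Then $q_\delta(W)$ is the smallest critical value that can be fixed before seeing the data while keeping the level at most $\delta$. Our block models are least favorable null distributions, up to a constant factor in this critical value.
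\end{example}

\subsection{Related work}

For $K=1$, Barber~\cite{Barber} proves Hoeffding's inequality under exchangeability with an inflation factor $1+O(\log n/n)$. Lee and Kim~\cite{LK} improve the factor to $1+O(1/n)$ and show that this order is optimal. In that case independent signs are least favorable up to a constant, and their tails are described by Montgomery-Smith~\cite{MS} and Hitczenko~\cite{Hitczenko}. Our question concerns $K\ge2$, where the gap in existing bounds can be polynomial in the dimension.

For one fixed law, sharp estimates are available for multilinear forms in independent variables. Lata{\l}a~\cite{Latala06} treats Gaussian variables using norms indexed by partitions of the modes, and Adamczak and Lata{\l}a~\cite{AL} adapt these norms to log-concave tails. Aden-Ali~\cite{AdenAli} gives a short proof of the Gaussian result by PAC-Bayesian smoothing. Building on this, Meller~\cite{Meller} obtains two-sided estimates in every order for symmetric variables with regular moment growth, including random signs. Zhao~\cite{Zhao} extends them to Banach spaces. For $U$-statistics with a fixed kernel, the moment bounds of~\cite{GLZ,Adamczak} are sharp up to logarithmic factors. Zou et al.~\cite{Zou} prove upper bounds for double-indexed permutation statistics.

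These results do not evaluate the worst case over $\cE$. The gap is substantial: for most sign tensors, any one fixed law misses the worst case by a polynomial factor at suitable levels $\delta$ (Remark~\ref{rem:nolaw}). Moreover, indicators of rare labels do not have uniformly regular moment growth, so the estimates of~\cite{Meller,Zhao} do not apply to them with uniform constants.

\subsection{Our contributions}

Our main result is the two-sided formula in Theorem~\ref{thm:tail}. It holds for all dimensions, all centered weights and all $\delta\le e^{-2}$, and it involves no ordering of the modes. We do not optimize the constants, so we say nothing about the factor $1+\epsilon_n$ in~\eqref{eq:CB}.

The lower bound is an explicit construction. The main work is to show that no exchangeable tensor does worse, and it rests on two ideas. First, arbitrary latent variables can be replaced by power-law labels at a constant cost in every even moment (Lemma~\ref{lem:labels}). This step is inspired by rejection sampling with shared randomness~\cite{HJMR}. Second, we order the modes by the sizes of their labels, so that the order varies across the entries of the tensor. Fluctuations in modes with large labels are then small enough to pay for a sum over the labels of the other modes (Lemma~\ref{lem:ordered}). The Gaussian perturbations and the merging of blocks in that proof are adapted from~\cite{AdenAli} and \cite[Prop.~3.2]{Meller}.

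\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\N=\{1,2,\dots\}$ and $N=\max_kN_k$. For $B\subseteq[K]$, let $\cI_B=\prod_{k\in B}[N_k]$, and let $i_B$ be the restriction of a multi-index $i$ to $B$. The \emph{marginal} $W^S\in\R^{\cI_S}$ is obtained by summing $W$ over the modes outside $S$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, and $\Lp{Y}=(\E|Y|^p)^{1/p}$. For a finite set $\mathcal J$ and $v\in\R^{\mathcal J}$, put
\[
\cB_p(\mathcal J)=\{x\in[-1,1]^{\mathcal J}:\|x\|_2^2\le p\},\qquad \|v\|_{(p)}=\max_{x\in\cB_p(\mathcal J)}\ip vx .
\]
This norm is monotone in the absolute values of the entries. The letter $\eps$ denotes independent uniform signs, and $e_j$ denotes a standard basis vector. The constants $c,C>0$ depend only on $K$ and may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

\section{Optimal concentration for mode-exchangeable tensors}\label{sec:main}

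We first define the deterministic quantity that governs the worst case.

\begin{definition}[Patterns]
Let $p\ge2$ and $\emptyset\ne S\subseteq[K]$. A \emph{pattern of budget $p$} on $S$ is a tensor $T\in\R^{\cI_S}$ of the form
\begin{equation}\label{eq:pattern}
T_i=f\big((\alpha_k(i_k))_{k\in S}\big)\prod_{B\in\cP}x^B_{i_B}.
\end{equation}
Here $\cP$ is a partition of $S$, $x^B\in\cB_p(\cI_B)$, and $f:\N^S\to[-1,1]$ is arbitrary. Each \emph{labeling} $\alpha_k:[N_k]\to\N$ must have \emph{cost} $\sum_j\log\alpha_k(j)\le p$. We set
\[
\Phi_p(W)=\max\{\ip{W^S}{T}:\ \emptyset\neq S\subseteq[K],\ T\text{ is a pattern of budget $p$ on }S\}.
\]
\end{definition}

At most $p/\log2$ indices of a mode have a label other than $1$. By renumbering these labels in increasing order, we may always assume that they are at most $1+3p/2$. In particular the maximum is attained, and $\Phi_p$ is a norm that is nondecreasing in $p$.

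Two special cases help to read the definition. For $K=1$, we have $\Phi_p(w)=\|w\|_{(p)}$. For a matrix with zero row and column sums,
\[
\Phi_p(W)=\max\Big\{\|W\|_{(p)},\ \max_{\alpha_1,\alpha_2,x,y}\ \sum_{a,b}\Big|\sum_{i:\,\alpha_1(i)=a}\ \sum_{j:\,\alpha_2(j)=b}W_{ij}x_iy_j\Big|\Big\}.
\]
Thus the labelings cut $W$ into blocks, and the sign of each block is chosen for free. At one extreme, we can give distinct labels to the indices in sets $I_k\subseteq[N_k]$, and take $x^{\{k\}}$ to be the indicator of $I_k$. For any $K$ this gives
\begin{equation}\label{eq:box}
\Phi_p(W)\ge\sum_{i\in\prod_{k\in S}I_k}|W^S_i|\qquad\text{if all }|I_k|\le m\text{ and }\max\{m,m\log m\}\le p .
\end{equation}

\subsection{The lower bound}

Let $(\ell^k_j,\eta^k_j)$, for $k\in[K]$ and $j\in[N_k]$, be independent copies of the following pair $(\ell,\eta)$. The label has law $\Prob(\ell=a)=1/(a(a+1))$ on $\N$. If $\ell=1$ then $\eta=1$, and otherwise $\eta$ is uniform on $\{\pm1/2\}$. Given $S$, $\cP$ and $f$ as in~\eqref{eq:pattern}, define the \emph{power-law block model}
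\begin{equation}\label{eq:model}
X_i=f\big((\ell^k_{i_k})_{k\in S}\big)\prod_{k\in S}\eta^k_{i_k}\prod_{B\in\cP}\eps^B_{i_B},\qquad i\in\cI_{[K]}.
\end{equation}
This tensor belongs to $\cE$, and $-X$ has the same law as $X$.

\begin{theorem}[\textbf{Lower bound from power-law block models}]\label{thm:lower}
For every $W$ and every $p\ge2$, there is a tensor $X$ of the form~\eqref{eq:model} such that
\[
\Lp{\ip WX}\ge(2e^5)^{-K}\,\Phi_p(W).
\]
\end{theorem}
\noindent See Appendix~\ref{proof:lower} for the proof.

\subsection{The matching upper bound}

Up to a constant, no other exchangeable tensor has larger moments.

\begin{theorem}[\textbf{Moment bound under mode-exchangeability}]\label{thm:upper}
For every centered $W$, every $X\in\cE$ and every $p\ge2$,
\[
\Lp{\ip WX}\le C\,\Phi_p(W).
\]
\end{theorem}
\noindent We prove this in Appendix~\ref{proof:upper}. The two theorems together determine the optimal bounds.

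\begin{theorem}[\textbf{Optimal tail and MGF bounds for every weight}]\label{thm:tail}
For every centered $W$ and every $\delta\in(0,e^{-2}]$,
\[
q_\delta(W)\asymp\Phi_{\log(1/\delta)}(W),\qquad\qquad\sigma(W)\asymp\sup_{p\ge2}\frac{\Phi_p(W)}{\sqrt p},
\]
with constants depending only on $K$.
\end{theorem}
\noindent The proof is in Appendix~\ref{proof:tail}.

\begin{remark}
All the tensors used for the lower bounds extend to arrays that are infinitely exchangeable along every mode. Hence assuming infinite exchangeability improves $q_\delta(W)$ and $\sigma(W)$ by at most a constant factor, for every centered $W$ and every $\delta\le e^{-2}$.
\end{remark}

\section{Theoretical implications}\label{sec:implications}

We now evaluate the formula for typical weights, and then ask whether it can be computed. The proofs are in Appendix~\ref{proof:implications}.

\subsection{Typical weights}

\begin{corollary}[\textbf{Random sign tensors}]\label{cor:typical}
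Fix $K\ge2$. Let $\Xi$ be a $K$-mode tensor of side $n$ with independent uniform signs as entries, and let $W=\Xi-\overline\Xi$, where $\overline\Xi$ is the average entry. With probability tending to one as $n\to\infty$, simultaneously for all $p\ge2$,
\[
q_{e^{-p}}(W)\asymp\min\Big\{\sqrt p\,n^{K/2}+\Big(\frac p{\log p}\Big)^K,\ n^K\Big\},\qquad\text{and}\qquad\sigma^2(W)\asymp\frac{n^{2K-1}}{\log n}.
\]
\end{corollary}

The term $\sqrt p\,n^{K/2}$ is the quantile for data with independent entries. It dominates until $p$ reaches $n^{K/(2K-1)}$, up to logarithms. For these weights, exchangeability therefore gives the same tails as independence over a long range. An MGF bound cannot show this, since it must also cover $p\asymp n\log n$. The variance proxy~\eqref{eq:CB} can be improved by a factor of order $\log n$ only.

\begin{remark}[No single law is least favorable]\label{rem:nolaw}
Fix any $X\in\cE$, independent of $\Xi$, and let $t=2\sqrt p\,n^{K/2}$. Since $\ip WX=\ip{\Xi}{X-\overline X}$, Hoeffding's inequality in $\Xi$ gives $\Prob(\ip WX>t)\le e^{-2p}$. By Markov's inequality, the $(1-e^{-p})$-quantile under this law is at most $t$ for all but an $e^{-p}$ fraction of the weights. At $p=n$ this is of order $n^{(K+1)/2}$, whereas the worst case is of order $(n/\log n)^K$. So for $K\ge2$, the least favorable law must depend on $W$.
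\end{remark}

\subsection{A nearly optimal Hoeffding bound by convex programming}

Although $\Phi_p$ is combinatorial, the parameter $\sigma(W)$ has a tractable approximation. Define
\[
\Lambda(W)=\max_{\emptyset\ne S\subseteq[K]}\ \max\Big\{\sum_{i\in\cI_S}|W^S_i|\,\min_{k\in S}z^k_{i_k}:\ z^k\in\R_+^{N_k},\ \|z^k\|_2\le1\Big\}.
\]
The inner problem maximizes a concave function over a convex set. It is a Euclidean analogue of Charikar's linear program for the densest subgraph~\cite{Charikar}.

\begin{corollary}[\textbf{Order-free Hoeffding bound}]\label{cor:convex}
For every centered $W$,
\[
\frac{c\,\Lambda(W)}{\log(eN)}\le\sigma(W)\le C\,\Lambda(W).
\]
\end{corollary}

\subsection{A computational limit for tail bounds}

The optimal tail bound behaves differently. It encodes the problem of finding the densest subgraph of a prescribed size.

\begin{corollary}[\textbf{Hardness of the optimal tail bound}]\label{cor:hard}
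Assume the exponential time hypothesis. There is a constant $\gamma>0$ for which no polynomial-time algorithm does the following for all large $N$: given a matrix $W\in\{0,\pm1\}^{N\times N}$ with zero row and column sums, and a rational $\delta\le e^{-2}$, return $\widehat q$ with
\[
q_\delta(W)\le\widehat q\le N^{1/(\log\log N)^\gamma}\,q_\delta(W).
\]
\end{corollary}

Under this hypothesis, every valid tail bound that can be evaluated in polynomial time loses an almost polynomial factor on some inputs. In our hard instances, $\log(1/\delta)$ grows as a power of $N$.

\section{Discussion}

We have identified the best Hoeffding-type bound for each centered weight tensor, up to constants depending on the number of modes. Several questions remain open.

\begin{description}
\item[Dependence on the number of modes.] The constant in Theorem~\ref{thm:lower} is exponential in $K$, while our proof of Theorem~\ref{thm:upper} gives a larger one. We do not know the true growth.
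\item[Bernstein-type bounds.] The class $\cE$ restricts only the range of the data. It would be useful to have a version of Theorem~\ref{thm:tail} under constraints on the empirical variances used in~\cite[Thm.~2]{CB}.
\item[The logarithm in Corollary~\ref{cor:convex}.] For the weights of Corollary~\ref{cor:typical}, the ratio $\Lambda(W)/\sigma(W)$ is at least of order $\sqrt{\log N}$. We do not know whether another efficiently computable quantity approximates $\sigma(W)$ within a constant.
\end{description}

\appendix

\section{Technical lemmas}

\begin{lemma}\label{lem:norm}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] For every vector $v$, we have $\|\sum_j\eps_jv_j\|_{L^p}\le\|v\|_{(p)}$.
\item[(b)] If $M$ is a fixed matrix and $g$ is a random vector with $\E gg^\top\preceq\kappa^2I$, then $\E\|Mg\|_{(p)}\le\kappa\|M\|_{(p)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By duality, $\|v\|_{(p)}=\min\{\|v'\|_1+\sqrt p\,\|v''\|_2:v=v'+v''\}$. Part (a) follows by applying Khintchine's inequality to $v''$. For (b), take an optimal decomposition $M=M'+M''$. Bounding each coordinate of $M'g$ in $L^2$ gives $\E\|M'g\|_1\le\kappa\|M'\|_1$. Also $\E\|M''g\|_2\le\kappa\|M''\|_2$.
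\end{proof}

\begin{lemma}\label{lem:doubling}
For all $W$ and $p\ge2$, we have $\Phi_{2p}(W)\le5^K\Phi_p(W)$.
\end{lemma}
\begin{proof}
Take a pattern of budget $2p$ with labels at most $1+3p$. Each index then costs at most $\log(1+3p)\le p$. In each mode, pack the indices greedily into consecutive groups of cost at most $p$. Two consecutive groups together cost more than $p$, so there are at most three groups.

Choose one group in each mode. Multiply the factors $x^B$ by the indicators of the chosen groups, reset all labels outside these groups to $1$, and divide each $x^B$ by $\sqrt2$. The result is a pattern of budget $p$. The original pattern is $2^{|\cP|/2}$ times a sum of at most $3^K$ such patterns, and $3\sqrt2\le5$.
\end{proof}

The next lemma is a variant of Hoeffding's comparison between sampling with and without replacement~\cite[Thm.~4]{Hoeffding}.

\begin{lemma}\label{lem:perm}
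Let $\Pi$ be a uniform $n\times n$ permutation matrix, and let $\mathsf J$ have all entries $1/n$. Let $U_1,\dots,U_n$ be independent and uniform on $[n]$. For every $h\in\R^{n\times n}$ and $p\ge1$,
\[
\Lp{\ip h{\Pi-\mathsf J}}\le4\,\Big\|\sum_j\eps_jh_{jU_j}\Big\|_{L^p}.
\]
\end{lemma}
\begin{proof}
We may assume $n\ge2$. Let $M$ be the matrix with rows $e_{U_j}$. Given $M$, choose $\Pi$ uniformly among the permutation matrices maximizing $\ip M\Pi$. The law of $(M,\Pi)$ is invariant under applying the same row and column permutations to both matrices. Hence $\Pi$ is uniform, and $\E[M\mid\Pi]=\mathsf J+\beta(\Pi-\mathsf J)$ for a constant $\beta$.

Since $\ip M\Pi$ counts the distinct values among the $U_j$, we have $1+\beta(n-1)=n-n(1-1/n)^n$. Thus $\beta=1-(1-1/n)^{n-1}\ge1/2$. Jensen's inequality gives $\Lp{\ip h{\Pi-\mathsf J}}\le2\Lp{\ip h{M-\mathsf J}}$. Symmetrizing this sum of independent centered terms costs another factor of $2$.
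\end{proof}

Finally, we quote one half of Lata{\l}a's moment estimate for independent sums.

\begin{lemma}[{\cite[Thm.~2]{Latala97}}]\label{lem:latala}
There is an absolute constant $C_0\ge2$ with the following property. If $\xi_1,\dots,\xi_n$ are independent and symmetric, $p\ge2$, and $t>0$ satisfies $t\ge C_0\|\sum_j\xi_j\|_{L^p}$, then $\sum_j\log\E|1+\xi_j/t|^p\le p$.
\end{lemma}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

Take a pattern $T$ attaining $\Phi_p(W)$, and build $X$ from its $S$, $\cP$ and $f$. We define a new product measure $\mathbb Q$ by two changes. Whenever $\alpha_k(j)\ge2$, we condition on $(\ell^k_j,\eta^k_j)=(\alpha_k(j),1/2)$. We also tilt each sign $\eps^B_i$ by the density $1+x^B_i\eps^B_i$, so that its mean becomes $x^B_i$.

For every bounded $g:\N\to\R$, every $k\in S$ and every $j$,
\[
\E_{\mathbb Q}[\eta^k_j\,g(\ell^k_j)]=\tfrac12\,g(\alpha_k(j)).
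\]
This is clear when $\alpha_k(j)\ge2$. When $\alpha_k(j)=1$, it holds because $\Prob(\ell=1)=1/2$ and $\eta$ has mean zero given any other label. By independence, $\E_{\mathbb Q}X_i=2^{-|S|}T_{i_S}$.

Let $\psi=d\mathbb Q/d\Prob$. For $a\ge2$, the event $(\ell,\eta)=(a,1/2)$ has probability $1/(2a(a+1))\ge a^{-4}$. Therefore
\[
\E\psi^2\le\prod_{k\in S}\prod_j\alpha_k(j)^4\cdot\prod_{B\in\cP}\prod_i\big(1+(x^B_i)^2\big)\le e^{5Kp}.
\]
Jensen's inequality under $\mathbb Q$ gives $\E\psi^{p/(p-1)}\le(\E\psi^2)^{1/(p-1)}$. By H\"older's inequality,
\[
2^{-K}\Phi_p(W)\le\E[\psi\ip WX]\le(\E\psi^2)^{1/p}\Lp{\ip WX}\le e^{5K}\Lp{\ip WX}.
\]
This proves the theorem.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}

By Lemma~\ref{lem:doubling}, we may assume that $p\ge4$ is an even integer. In this proof and in Appendices~\ref{proof:labels} and~\ref{proof:ordered}, we put
\[
A=2^p,\qquad R=2K+5,\qquad \nu_a=\frac{a^{-R}}{\sum_{b\le A}b^{-R}}\quad(a\in[A]).
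\]
The labels $\ell_j$ and $\ell^k_j$ are now independent with law $\nu$. We will use the bounds
\begin{equation}\label{eq:nu}
\tfrac12a^{-R}\le\nu_a\le a^{-R},\qquad\sum_{b\ge a}\sqrt{\nu_b}\le3a^{-K-1},\qquad\log(eA)\le p .
\end{equation}
The proof rests on two lemmas. The first replaces independent latent variables by draws from a shared list.

\begin{lemma}\label{lem:labels}
Let $U_1,\dots,U_n,\omega_1,\dots,\omega_A$ be i.i.d.\ on a finite set, independent of the signs and labels. For any real functions $h_1,\dots,h_n$,
\[
\Big\|\sum_j\eps_jh_j(U_j)\Big\|_{L^p}\le C\,\Big\|\sum_j\eps_jh_j(\omega_{\ell_j})\Big\|_{L^p}.
\]
\end{lemma}

To state the second lemma, let $\V_k=\R^{[N_k]\times[A]}$, with rows given by indices and columns by labels. Define the independent random matrices
\[
\theta^k=\sum_j\eps^k_j\,e_j\otimes e_{\ell^k_j}\in\V_k .
\]
For $F\subseteq[K]$, let $\V_F=\bigotimes_{k\in F}\V_k$, with $\V_\emptyset=\R$. Tensor factors are always arranged in their natural order. We use two kinds of factors.
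\begin{itemize}
\item A \emph{sparse factor} in mode $k$ is a matrix $y=\sum_{j\in I}\pm e_j\otimes e_{a_j}\in\V_k$, where $I\subseteq[N_k]$ and $\sum_{j\in I}\log(ea_j)\le p$.
\item A \emph{dense factor} on $B\subseteq[K]$ with labels $b\in[A]^B$ is a tensor $x\otimes e_b\in\V_B$, where $x\in\cB_p(\cI_B)$.
\end{itemize}
A \emph{scheme} $\mathfrak s$ on $F$ specifies a set $H\subseteq F$ of sparse modes, a partition of $F\setminus H$, and a label for each mode of $F\setminus H$. A \emph{test tensor} of $\mathfrak s$ is a product of one sparse factor for each $k\in H$ and one dense factor, with the specified labels, for each part of the partition.

For $v\in\V_F$, let $\|v\|_{\mathfrak s}$ be the maximum of $|\ip vT|$ over the test tensors of $\mathfrak s$. Write $\|v\|_\circ$ for the case $H=F$, and put $\|v\|_*=\max_{\mathfrak s}\|v\|_{\mathfrak s}$.

\begin{lemma}\label{lem:ordered}
Let $s\le K$. Suppose that $h\in\V_{[s]}$ vanishes at all entries whose labels do not satisfy $a_1\le\cdots\le a_s$. Then
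\[
\Lp{\ip h{\theta^1\otimes\cdots\otimes\theta^s}}\le C\|h\|_* .
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{proof:labels} and~\ref{proof:ordered}.

\paragraph{Step 1: From exchangeability to power-law labels}
Permuting the modes of $X$ by independent uniform permutations does not change its law. After conditioning on the unpermuted tensor, it suffices to bound
\[
Z=\sum_{i,u}W_i\,\chi_u\prod_{k=1}^K\Pi^k_{i_ku_k}
\]
for a fixed $\chi$ with entries in $[-1,1]$. Write $\Pi^k=\mathsf J+(\Pi^k-\mathsf J)$ and expand. This gives $Z=\sum_{S\subseteq[K]}Z_S$, where
\[
Z_S=\sum_{i,u\in\cI_S}W^S_i\,\overline\chi(u)\prod_{k\in S}(\Pi^k-\mathsf J)_{i_ku_k}
\]
and $\overline\chi$ is the average of $\chi$ over the modes outside $S$. Since $W$ is centered, $Z_\emptyset=0$.

For $S\ne\emptyset$, apply Lemmas~\ref{lem:perm} and~\ref{lem:labels} in each mode of $S$, conditionally on the variables of the other modes. Then condition on the shared lists $\omega^k$, and put $f(a)=\overline\chi((\omega^k_{a_k})_{k\in S})$. We obtain
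\begin{equation}\label{eq:reduced}
\Lp{Z_S}\le C\max_{f:[A]^S\to[-1,1]}\Big\|\sum_{i\in\cI_S}W^S_i\,f\big((\ell^k_{i_k})_{k\in S}\big)\prod_{k\in S}\eps^k_{i_k}\Big\|_{L^p}.
\end{equation}

\paragraph{Step 2: Ordering the labels}
Split $[A]^S$ into at most $K!$ classes, such that on each class the labels are nondecreasing along a fixed ordering of $S$. At the cost of a factor $K!$, we may assume that $f$ is supported on one class. The sum in~\eqref{eq:reduced} equals $\ip h{\bigotimes_{k\in S}\theta^k}$ with $h_{i,a}=W^S_if(a)$. After renumbering the modes, Lemma~\ref{lem:ordered} bounds its $L^p$ norm by $C\|h\|_*$.

\paragraph{Step 3: From test tensors to patterns}
It remains to check that $\|h\|_*\le\Phi_p(W)$. Take any test tensor. For a sparse factor $\sum_{j\in I}s_je_j\otimes e_{a_j}$ in mode $k$, set $\alpha_k(j)=a_j$ on $I$ and $\alpha_k(j)=1$ elsewhere, and set $x^{\{k\}}=\sum_{j\in I}s_je_j$. The labeling has cost at most $p$, and $x^{\{k\}}\in\cB_p([N_k])$ because $|I|\le p$. For a dense factor $x\otimes e_b$ on $B$, set $x^B=x$ and $\alpha_k\equiv1$ for $k\in B$, and freeze the corresponding arguments of $f$ at $b$. This defines a pattern of budget $p$. Its inner product with $W^S$ equals that of the test tensor with $h$, which finishes the proof.

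\subsection{Proof of Theorem~\ref{thm:tail}}\label{proof:tail}

Let $p=\log(1/\delta)\ge2$ and $W\ne0$. The upper bound on $q_\delta(W)$ follows from Theorem~\ref{thm:upper} and Markov's inequality, $\Prob(Z>e\Lp Z)\le e^{-p}$.

For the lower bound, let $r\ge2$, and let $Z=\ip WX$ with $X$ from Theorem~\ref{thm:lower} at budget $r$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:doubling} give $\|Z\|_{L^{2r}}\le C\|Z\|_{L^r}$. Since $Z$ is symmetric, the Paley--Zygmund inequality for $|Z|^r$ yields
\[
\Prob\big(Z\ge\tfrac12\|Z\|_{L^r}\big)\ge\tfrac12(1-2^{-r})^2C^{-2r}>e^{-C_1r}
\]
for some $C_1\ge1$ depending only on $K$. If $p\ge2C_1$, we take $r=p/C_1$ and get $q_\delta(W)\ge c\,\Phi_r(W)$. Lemma~\ref{lem:doubling} then lets us replace $\Phi_r$ by $\Phi_p$.

If $p<2C_1$, Cauchy--Schwarz gives $\Phi_p(W)\le p^{K/2}\max_S\|W^S\|_2\le C\max_S\|W^S\|_2$. Take $X_i=\eps_{i_S}$ for a maximizing $S$. Then $\E Z^2=\|W^S\|_2^2$ and $\E Z^4\le3(\E Z^2)^2$, so
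\[
\Prob\big(Z\ge\tfrac14\|W^S\|_2\big)\ge\tfrac16\big(\tfrac{15}{16}\big)^2>e^{-2}\ge\delta .
\]
This proves the first claim.

For the second claim, $Z$ has mean zero for every $X\in\cE$. Its sub-Gaussian parameter is therefore within absolute constants of $\sup_{p\ge2}\Lp Z/\sqrt p$ \cite[Prop.~2.5.2]{Vershynin}. Take the supremum over $X$ and apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\subsection{Proof of Lemma~\ref{lem:labels}}\label{proof:labels}

\paragraph{Step 1: A reverse Jensen inequality}
Let $g,g_1,\dots,g_A$ be i.i.d.\ with values in $[1,A]$, and put $G=\sum_a\nu_ag_a^R\ge1$. We claim that
\begin{equation}\label{eq:revjensen}
\log\E g\le28\,\E\log G .
\end{equation}
Let $m=\E g$ and $\tau=\max\{1,m/4\}$. The events $\{g_a\ge2a\tau\}$, $a\in[A]$, are independent. Their probabilities sum to $\mu=\E\lfloor g/(2\tau)\rfloor$, because $g\le A$. On each of them, $G\ge(2\tau)^R/2\ge2\tau$. Hence
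\[
\E\log G\ge(1-e^{-\mu})\log(2\tau)\ge\tfrac12\min\{\mu,1\}\log(2\tau).
\]
If $m\ge4$, then $\mu\ge1$, and the right side is $\frac12\log(m/2)\ge\frac14\log m$.

If $m<4$, then $\frac14\E[g\mathbf 1_{g\ge2}]\le\mu\le2$, so $\E[g\mathbf 1_{g\ge2}]\le24\,\E\log G$. In addition, $G\ge1+(g_1-1)/2$ gives $\E[(g-1)\mathbf 1_{g<2}]\le4\,\E\log G$. Adding these bounds and using $\log m\le m-1$ proves~\eqref{eq:revjensen}.

\paragraph{Step 2: Using the moment of the shared-list sum}
Let $Y$ and $Y'$ be the sums on the left and right sides of the lemma. If $Y'=0$ almost surely, then so is $Y$. Otherwise, rescale so that $\Lp{Y'}=1/C_0$.

Let $\varphi(z)=\E(1+\eps z)^p$. This is an even polynomial of degree $p$ with nonnegative coefficients, and $\varphi(0)=1$. Put $t=\max\{1,\,C_0\,\E[(Y')^p\mid\omega]^{1/p}\}$, so that $\E t^p\le2$. Given $\omega$, the summands of $Y'$ are independent and symmetric. By Lemma~\ref{lem:latala},
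\[
\sum_j\log\sum_a\nu_a\,\varphi\big(h_j(\omega_a)/t\big)\le p .
\]
Now use $\varphi(z)-1\le t^p(\varphi(z/t)-1)$, and $\log(1+t^pw)\le t^p\log(1+w)$ for $w\ge0$. Taking expectations gives
\begin{equation}\label{eq:shared}
\sum_j\E\log\sum_a\nu_a\,\varphi\big(h_j(\omega_a)\big)\le2p .
\end{equation}
Every term in the expansion of $\E(Y')^p$ is nonnegative, so we also have $\sum_j\E h_j(U_j)^p\le\E(Y')^p\le2^{-p}$.

\paragraph{Step 3: Returning to independent variables}
Comparing coefficients shows that $\varphi(z)\le\cosh(pz)$ for all $z$. In the other direction, $\cosh(pz/4)\le\varphi(z)$ for $|z|\le1$. Indeed, if $p|z|\le2$, then $\varphi(z)\ge1+p^2z^2/4\ge\cosh(pz/4)$. If $p|z|\ge2$, then $\varphi(z)\ge\frac12(1+|z|)^p\ge2^{p|z|-1}\ge e^{p|z|/4}$.

Define $g^{(j)}(u)=\cosh(ph_j(u)/(4R))$ when $|h_j(u)|\le1$, and $g^{(j)}(u)=1$ otherwise. Using $(\cosh w)^R\le\cosh(Rw)$, we have pointwise
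\[
1\le g^{(j)}\le A,\qquad(g^{(j)})^R\le\varphi(h_j),\qquad\varphi\Big(\frac{h_j}{4R}\Big)\le g^{(j)}+(2h_j)^p .
\]
By~\eqref{eq:revjensen} and~\eqref{eq:shared},
\[
\sum_j\log\E\varphi\Big(\frac{h_j(U_j)}{4R}\Big)\le\sum_j\log\E g^{(j)}(U_j)+2^p\sum_j\E h_j(U_j)^p\le56p+1 .
\]
Finally, expand the $p$-th power and use $\binom p{m_1,\dots,m_n}\le\prod_j\binom p{m_j}$. This gives
\[
\E\Big(\frac Y{4R}\Big)^p\le\prod_j\E\varphi\Big(\frac{h_j(U_j)}{4R}\Big)\le e^{57p},
\]
which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:ordered}}\label{proof:ordered}

\paragraph{Step 1: Two bounds for a single mode}
Let $M\in\V_r$ have columns $M_{\cdot a}$. Splitting $\theta^r$ by label, conditioning on the labels, and applying Lemma~\ref{lem:norm}(a) gives
\begin{equation}\label{eq:crude}
\Lp{\ip M{\theta^r}}\le\sum_a\|M_{\cdot a}\|_{(p)} .
\end{equation}
We also claim that
\begin{equation}\label{eq:fine}
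\Lp{\ip M{\theta^r}}\le Ct,\qquad\text{where }t=\max\Big\{\|M\|_\circ,\ \max_aa^{-K-1}\|M_{\cdot a}\|_{(p)}\Big\}.
\end{equation}
Assume $t>0$ and put $\lambda=p/(2t)$. Give the entry $(j,a)$ the price $\log(ea)\le p$, and call it \emph{large} if $\lambda|M_{ja}|$ exceeds its price.

Any set of large entries in distinct rows has total price at most $p/2$. Otherwise some subset has total price in $(p/2,p]$, and choosing signs gives a sparse factor $y$ with $\ip My>p/(2\lambda)=t$, a contradiction. Thus the restriction of $\theta^r$ to the large entries is always a sparse factor. It contributes at most $t$ in absolute value.

Let $Y$ be the contribution of the remaining entries. Put $z_{ja}=\lambda|M_{ja}|$ on those entries and $z_{ja}=0$ on the large ones. Let $m_a=\sum_j\min\{z_{ja},z_{ja}^2\}$. If $m_a>p$, the vector with entries $\sqrt{p/m_a}\min\{1,z_{ja}\}$ lies in $\cB_p([N_r])$, so $\sqrt{pm_a}\le\|z_{\cdot a}\|_{(p)}\le pa^{K+1}$. In every case, $m_a\le pa^{2K+2}$. Since $\cosh z-1\le e^z\min\{z,z^2\}$ and $e^{z_{ja}}\le ea$,
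\[
\log\E e^{\pm\lambda Y}\le\sum_{j,a}\nu_a(\cosh z_{ja}-1)\le ep\sum_aa^{2K+3-R}\le5p .
\]
From $|w|^p\le p^pe^{|w|}$ we get $\E|\lambda Y|^p\le2p^pe^{5p}$. This proves~\eqref{eq:fine}.

\paragraph{Step 2: Moving the maximum outside the moment}
Fix a scheme $\mathfrak s$ on $F$. For a test tensor $T$, taken with its factorization, define a random tensor $\widetilde T$ by perturbing the factors independently.
\begin{itemize}
\item A dense factor $x\otimes e_b$ becomes $(x+g)\otimes e_b$, with $g$ standard Gaussian.
\item A sparse factor $y$ in mode $k$ becomes $y+\xi$. Here $\xi$ is a fresh copy of $\theta^k$, with the rows used by $y$ set to zero.
\end{itemize}
We claim that every random $Y\in\V_F$ with finitely many values satisfies
\begin{equation}\label{eq:smooth}
\big\|\,\|Y\|_{\mathfrak s}\big\|_{L^p}\le C\sup_T\ \E_{\widetilde T}\big\|\ip Y{\widetilde T}\big\|_{L^p(Y)},
\end{equation}
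where the norm on the right is taken over $Y$ with $\widetilde T$ fixed.

Let $\rho_T$ be the joint law of the perturbed factors, and let $\rho_0$ be this law when all the original factors are zero. The likelihood ratio of a Gaussian shift by $x$ has second moment $e^{\|x\|_2^2}\le e^p$. The law of $y+\xi$ is that of $\theta^k$ conditioned to agree with $y$ on the rows it uses. That event has probability $\prod_{j\in I}(\nu_{a_j}/2)\ge\prod_{j\in I}(ea_j)^{-R}\ge e^{-Rp}$. By Cauchy--Schwarz, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:change}
\rho_T(\mathcal A)^2\le e^{KRp}\rho_0(\mathcal A).
\end{equation}

Let $m$ be the supremum in~\eqref{eq:smooth}, and define the set of factor tuples
\[
\mathcal G=\big\{\|\ip Y{\widetilde T}\|_{L^p(Y)}\le2^{K+1}m\big\}.
\]
Markov's inequality gives $\rho_T(\mathcal G^c)\le2^{-K-1}$ for every $T$.

Now fix $v\in\V_F$, and let $T$ attain $\|v\|_{\mathfrak s}$. Add the perturbations one at a time. Each is symmetric, and the inner product with $v$ is affine in it. So each step keeps the absolute value from decreasing with conditional probability at least $1/2$. It follows that
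\[
\rho_T\big(\mathcal G\cap\{|\ip v{\widetilde T}|\ge\|v\|_{\mathfrak s}\}\big)\ge2^{-K}-2^{-K-1}=2^{-K-1}.
\]
By~\eqref{eq:change}, this event has $\rho_0$-probability at least $4^{-K-1}e^{-KRp}$. Hence
\[
\|v\|_{\mathfrak s}^p\le4^{K+1}e^{KRp}\int_{\mathcal G}|\ip v{\widetilde T}|^p\,d\rho_0 .
\]
Neither $\mathcal G$ nor $\rho_0$ depends on $v$. Substituting $v=Y$ and taking expectations proves~\eqref{eq:smooth}.

\paragraph{Step 3: Adding one mode}
Let $r\notin F$ and $v\in\V_r\otimes\V_F$. Write $v(\theta^r)\in\V_F$ and $v(\widetilde T)\in\V_r$ for the partial inner products. Let $v^{(a)}$ be the restriction of $v$ to the label $a$ in mode $r$. Restricting a test tensor in this way gives a test tensor, so $\|v^{(a)}\|_*\le\|v\|_*$. We prove two estimates.
\begin{enumerate}
\item[(i)] If $v$ vanishes whenever $a_r>a_0$, then $\big\|\,\|v(\theta^r)\|_*\big\|_{L^p}\le Ca_0\|v\|_*$.
\item[(ii)] If $v$ vanishes whenever $a_r>a_k$ for some $k\in F$, then
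\[
\big\|\,\|v(\theta^r)\|_\circ\big\|_{L^p}\le C\|v\|_\circ+C\sum_aa^{-K-1}\|v^{(a)}\|_* .
\]
\end{enumerate}

Fix a scheme on $F$ with sparse modes $H$, and a test tensor $T$. Expand $\widetilde T$ by choosing, in each factor, either the original factor or its perturbation. Split each chosen sparse perturbation by label, as $\xi=\sum_b\xi_{\cdot b}\otimes e_b$.

Every resulting term has the form $T'\otimes(g\otimes e_b)$. Here $T'$ is the product of the original factors chosen, $D\subseteq F$ is the set of modes where perturbations were chosen, $b\in[A]^D$, and $g\in\R^{\cI_D}$ is random. The perturbations are independent, and each has uncorrelated centered entries. Therefore
\[
\E gg^\top\preceq\kappa^2I,\qquad\kappa=\prod_{k\in D\cap H}\sqrt{\nu_{b_k}} .
\]
The term contributes a vector $Mg$ to the column $v(\widetilde T)_{\cdot a}$. The matrix $M\in\R^{[N_r]\times\cI_D}$ is fixed, and is defined by $\ip Mx=\ip v{(x\otimes e_{(a,b)})\otimes T'}$.

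When $x\in\cB_p(\cI_{D\cup\{r\}})$, the tensor $(x\otimes e_{(a,b)})\otimes T'$ is a test tensor on $F\cup\{r\}$, with a dense factor on $D\cup\{r\}$. Thus $\|M\|_{(p)}\le\|v^{(a)}\|_*$, and Lemma~\ref{lem:norm}(b) gives
\begin{equation}\label{eq:term}
\E\|Mg\|_{(p)}\le\kappa\,\|v^{(a)}\|_* .
\end{equation}

For (i), the values of $\kappa$ over all terms sum to at most $6^K$, by~\eqref{eq:nu}. Combining \eqref{eq:smooth}, \eqref{eq:crude} and \eqref{eq:term} gives $\big\|\,\|v(\theta^r)\|_{\mathfrak s}\big\|_{L^p}\le Ca_0\|v\|_*$ for each scheme. There are at most $CA^K=C2^{Kp}$ schemes. Taking the maximum over them inside the $L^p$ norm thus costs only a constant.

For (ii), take $H=F$ in~\eqref{eq:smooth}, and write $v(\widetilde T)=v(T)+v(\widetilde T-T)$. Apply~\eqref{eq:fine} to the first part. It obeys the required bound, because $\|v(T)\|_\circ\le\|v\|_\circ$ and $\|v(T)_{\cdot a}\|_{(p)}\le\|v^{(a)}\|_*$.

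Apply~\eqref{eq:crude} to the second part. All its terms have $D\ne\emptyset$. By the assumption on $v$, such a term contributes to column $a$ only if $b_k\ge a$ for all $k\in D$. By~\eqref{eq:nu}, the values of $\kappa$ over these terms sum to at most $6^Ka^{-K-1}$. Now~\eqref{eq:term} proves (ii).

\paragraph{Step 4: Iterating over the modes}
For $0\le r\le s$, let
\[
u_r=\big\|\,\|h(\theta^1,\dots,\theta^r)\|_\circ\big\|_{L^p},
\]
where the inner norm is on the modes $r+1,\dots,s$. We must bound $u_s$, and we know that $u_0\le\|h\|_*$.

For $r\ge1$, apply (ii) in mode $r$, conditionally on $\theta^1,\dots,\theta^{r-1}$. With $h^{(a)}$ denoting the restriction of $h$ to $a_r=a$, this gives
\[
u_r\le Cu_{r-1}+C\sum_aa^{-K-1}\big\|\,\|h^{(a)}(\theta^1,\dots,\theta^{r-1})\|_*\big\|_{L^p}.
\]
The tensor $h^{(a)}$ vanishes unless $a_1,\dots,a_{r-1}\le a$. Applying (i) conditionally in the modes $r-1,\dots,1$ bounds the last norm by $(Ca)^{r-1}\|h\|_*$. Since $r\le K$,
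\[
u_r\le Cu_{r-1}+C\|h\|_*\sum_aa^{-2}.
\]
Induction on $r$ completes the proof.

\section{Proofs for theoretical implications and examples}\label{proof:implications}

\subsection{Proof of Corollary~\ref{cor:typical}}

Let $\Delta_p=\sqrt p\,n^{K/2}+(p/\log p)^K$. We show that, with probability tending to one, $\Phi_p(W)\asymp\Delta_p$ for all integers $2\le p\le n\log n$. In this range $\Delta_p\le Cn^K$, and $\Delta_p\asymp n^K$ at its upper end. Monotonicity in $p$ and the bound $\Phi_p(W)\le\|W\|_1\le2n^K$ then cover all $p\ge2$. Both claims follow from Theorem~\ref{thm:tail}; the supremum for $\sigma(W)$ is attained, up to a constant, at $p=n\log n$.

\paragraph{Step 1: Centering and the lower bound}
Cauchy--Schwarz in one factor $x^B$ shows that the all-ones tensor has $\Phi_p\le\sqrt p\,n^{K-1/2}$. With probability tending to one, $|\overline\Xi|\le n^{1/4-K/2}$. Then $|\Phi_p(W)-\Phi_p(\Xi)|\le n^{-1/4}\Delta_p$, so we may work with $\Xi$.

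The pattern $\sqrt{p/n^K}\,\Xi$ gives $\Phi_p(\Xi)\ge\sqrt p\,n^{K/2}$. Eq.~\eqref{eq:box} with $m=\lfloor p/\log p\rfloor\le n$ gives $\Phi_p(\Xi)\ge m^K$.

\paragraph{Step 2: Splitting a pattern}
Fix $S$ with $|S|=s$, and put $V=\Xi^S$. Its entries are independent sums of $n^{K-s}$ signs. With probability tending to one, $\|V\|_2\le2n^{K/2}$ and $\|V\|_\infty\le Cn^{(K-s)/2}\sqrt{\log n}$. A pattern with $|\cP|=1$ then has value at most $2\sqrt p\,n^{K/2}$.

Now let $d=|\cP|\ge2$, and assume that all labels are at most $2p$. Write $T=T'+T''$, where $T'$ keeps the entries whose labels all exceed $\sqrt p$. The tensor $T'$ is supported on a box with sides at most $2p/\log p$. If $s=K$, then $|\ip V{T'}|\le(2p/\log p)^K$. If $s<K$, then
\begin{equation}\label{eq:err1}
|\ip V{T'}|\le Cp^sn^{(K-s)/2}\sqrt{\log n}.
\end{equation}

The tensor $T''$ is a pattern whose function $f$ is supported on a fixed set of at most $K\sqrt p\,(2p)^{s-1}$ points. By linearity, it suffices to treat $f$ with values $\pm1$ on this set. There are at most $\exp(Cp\log n)$ choices of the labelings. Since $s\ge2$, there are at most $\exp(Cp^{s-1/2}\log n)$ choices of $f$ and the labelings together.

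Let each $x^B$ range over the whole Euclidean ball of radius $\sqrt p$. At the cost of a factor $2$, restrict it to a net of mesh $\sqrt p/(2K)$. Since $|B|\le s-d+1$, the product of these nets has at most $\exp(Cn^{s-d+1})$ points. For each fixed choice, $\ip V{T''}$ is sub-Gaussian with variance proxy $p^dn^{K-s}$. By a union bound, with probability at least $1-e^{-n}$, every $T''$ satisfies
\begin{equation}\label{eq:err2}
|\ip V{T''}|\le Cp^{d/2}n^{(K-s)/2}\Big(n^{(s-d+1)/2}+p^{s/2-1/4}\sqrt{\log n}\Big).
\end{equation}
A further union bound covers all $p$, $S$ and $\cP$.

\paragraph{Step 3: Comparing exponents}
Write $p=n^\beta$, so that $0<\beta\le1+o(1)$. Up to logarithms, the three terms in~\eqref{eq:err1} and~\eqref{eq:err2} are powers of $n$ with exponents at most
\[
\frac K2+s\Big(\beta-\frac12\Big)\ \ (s<K),\qquad\frac{K+\beta}2-\frac{(d-1)(1-\beta)}2,\qquad\frac K2+s\Big(\beta-\frac12\Big)-\frac\beta4 .
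\]
At every $\beta\in[0,1]$, each is strictly less than $\max\{(K+\beta)/2,\,K\beta\}$, the exponent of $\Delta_p$. For the first and third, treat the cases $\beta<1/2$, $\beta=1/2$ and $\beta>1/2$ separately. For the second, use $d\ge2$ when $\beta<1$, and $K\ge2$ when $\beta=1$. By continuity, the gap is bounded below on a neighborhood of $[0,1]$, so it absorbs the logarithms. All three terms are therefore $o(\Delta_p)$ uniformly in $p$, and $\Phi_p(\Xi)\le C\Delta_p$.

\subsection{Proof of Corollary~\ref{cor:convex}}

Take a pattern of budget $p$. For $k\in B\in\cP$, let $z^k_j=p^{-1/2}\max\{|x^B_i|:i_k=j\}$. Then $\|z^k\|_2\le1$ and $|T_i|\le\sqrt p\min_kz^k_{i_k}$. Hence
\begin{equation}\label{eq:Lambda}
\Phi_p(W)\le\sqrt p\,\Lambda(W),
\end{equation}
and Theorem~\ref{thm:tail} gives the upper bound.

For the lower bound, let $S$ and $(z^k)$ attain $\Lambda(W)$. Put $I_k(t)=\{j:z^k_j>t\}$ and $m(t)=\max_k|I_k(t)|\le N$. When $m(t)\ge1$, apply~\eqref{eq:box} and Theorem~\ref{thm:tail} with $p=2m(t)\log(eN)$. This gives
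\[
\Lambda(W)=\int_0^1\sum_{i\in\prod_kI_k(t)}|W^S_i|\,dt\le C\sigma(W)\sqrt{\log(eN)}\int_0^1\sqrt{m(t)}\,dt .
\]
The integral over $[0,N^{-1/2}]$ is at most $1$. Also $\int_0^1t\,m(t)\,dt\le\frac12\sum_k\|z^k\|_2^2\le K/2$. By Cauchy--Schwarz, the integral over $[N^{-1/2},1]$ is at most $\frac12\sqrt{K\log N}$, which proves the claim.

\subsection{Proof of Corollary~\ref{cor:hard}}

For a graph on $n$ vertices, let $d_m$ be the largest number of edges induced by at most $m$ vertices. Manurangsi~\cite{Manurangsi} proves that, under the exponential time hypothesis, there is a constant $\gamma_0>0$ such that no polynomial-time algorithm given the graph and $m$ estimates $d_m$ within a factor $n^{1/(\log\log n)^{\gamma_0}}$. We may assume $2\le m\le n$ and $d_m\ge1$.

\paragraph{Step 1: The construction}
Let $\Gamma$ be the adjacency matrix, and let $t$ be a power of two with $n^{16}\le t<2n^{16}$. Let $\mathsf H$ be the Sylvester--Hadamard matrix of order $t/2$. Using Kronecker products, set
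\[
W=\Gamma\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes\mathsf H,\qquad N=nt,\qquad\delta=(mt)^{-mt}.
\]
This input can be built in polynomial time. The matrix $W$ has zero row and column sums, $\|W\|_2\le nt$, and operator norm at most $n\sqrt{2t}$. Moreover $p=\log(1/\delta)=mt\log(mt)\le2mt\log t$.

\paragraph{Step 2: Evaluating the formula}
We show that $\Phi_p(W)\asymp t^2d_m$. Applying~\eqref{eq:box} to the rows and columns of a densest subgraph gives $\Phi_p(W)\ge2t^2d_m$.

For the upper bound, only $S=\{1,2\}$ matters. A pattern with $|\cP|=1$ has value at most $\sqrt p\,nt\le Ct^2$. If $|\cP|=2$, write $T=T'+T''$, where $T'$ keeps the entries whose two labels exceed $\sqrt t$. Rows of $T$ with a common label are proportional, and so are columns. Hence $T''$ has rank at most $2\sqrt t$. Since $\|T''\|_2\le p$, duality between the operator and nuclear norms gives
\[
|\ip W{T''}|\le n\sqrt{2t}\cdot(2\sqrt t)^{1/2}\,p\le4n^2t^{7/4}\log t\le Ct^2 .
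\]

The matrix $T'$ is supported on a box with sides at most $2p/\log t\le4mt$. Thus $|\ip W{T'}|\le t^2\mu^\top\Gamma\mu'$, where $\mu,\mu'\in[0,1]^n$ record the fraction of each vertex's rows and columns in the box. These vectors have sums at most $4m$. The bilinear form is maximized at $0/1$ vectors, so it is at most $2d_{8m}$. Finally, $d_{8m}\le128\,d_m$, by averaging over random subsets of $m$ vertices.

\paragraph{Step 3: The reduction}
By Theorem~\ref{thm:tail}, $q_\delta(W)\asymp t^2d_m$ with absolute constants. Take $\gamma=\gamma_0+1$. Since $n\le N\le2n^{17}$, we have $N^{1/(\log\log N)^\gamma}=o\big(n^{1/(\log\log n)^{\gamma_0}}\big)$. An algorithm as in the corollary would therefore contradict Manurangsi's theorem.

\subsection{Calculations for Example~\ref{ex:cube}}

Let $W$ be the centered diagonal tensor. Its marginal on $s$ modes is the diagonal tensor minus the constant $n^{1-s}$. Bounding the minimum in $\Lambda$ by one of its arguments gives $\Lambda(W)\le2\sqrt n$. By~\eqref{eq:Lambda} and $\|W\|_1\le2n$, we get $\Phi_p(W)\le2\sqrt{n\min\{p,n\}}$. The pattern equal to $\min\{1,\sqrt{p/n}\}$ on the diagonal and zero elsewhere attains this order.

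For $W=u^{\otimes K}$, all proper marginals vanish. Every pattern on $[K]$ satisfies
\[
\ip WT\le\prod_{B\in\cP}\|x^B\|_1\le(n\min\{p,n\})^{K/2}.
\]
Equality holds for $f\equiv1$ and the factors $x^{\{k\}}=\min\{1,\sqrt{p/n}\}\,u$. Theorem~\ref{thm:tail} now gives the first two rows of Table~\ref{tab:examples}. The third row is Corollary~\ref{cor:typical}.

\end{document}
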